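# How Many Labels and Samples Does It Take to Learn Rare Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Cui, Fuxman, Chan and Luo proved that, on hierarchical multi-view data, a two-layer ReLU network trained with coarse labels errs on a constant fraction of hard test samples, while one trained with all $2k$ subclass labels does not. Their theorem assumes fresh training data containing no hard samples. We treat a finite training set with a fraction $\rho$ of hard samples, a case they left open. We prove that: 1) the error under coarse labels follows an explicit curve, which has a sharp transition at a sample size of order $k/\rho$; 2) four labels and $2k\log^2 d$ samples in dimension $d$ already give vanishing error, for every $\rho\le 1/2$. Both results hold for plain gradient descent at polylogarithmic width.

## 1 Introduction

A classifier for cats versus dogs often improves if it is first trained to tell breeds apart. Hong et al. (2024) explained this with a data model in which each of two superclasses has a *common* feature and each subclass has a *fine-grained* one. An *easy* sample shows both features. A *hard* sample shows the fine-grained feature and a faint copy of the wrong common feature. Their Theorems 5.1 and 5.2 say that, after training on easy samples, the error on hard samples is $\Omega(1)$ with coarse labels and $o(1)$ with subclass labels.

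### 1.1 Goal of this paper

That comparison tests the network on a kind of sample it has never seen, so a few hard training samples might erase the advantage. A remark following the two theorems leaves finite training sets with hard samples for future work. The theorems also consider only the two extreme labelings.

> **Theoretical question.** When training and test data have the same distribution, how many samples do finer labels save, and how fine must the labels be?

### 1.2 Main results and theoretical contributions

Let $k$ be the number of subclasses per superclass and $n$ the sample size. Then $\mu=\rho n/(2k)$ is the expected number of hard training samples per subclass.

> **Theoretical results.**
>
> 1. *Coarse labels.* We determine the hard-sample error to first order. In the simplest regime it is $e^{-\mu}$ for $\mu<\log 2$ and $0$ for $\mu>\log 2$.
> 2. *Refined labels.* Split each superclass in any way into labels of at most $2k/3$ subclasses. Then $n=2k\log^2d$ samples give error $d^{-\omega(1)}$.

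One extra bit per label therefore saves a factor of order at least $1/(\rho\log^2d)$ in sample size. This factor can be any power of $d$.

| | Hong et al. (2024) | This paper |
|---|---|---|
| Hard training samples | none | any fraction $\rho\le1/2$ |
| Training data | at least $kd$ fresh samples per step | one set of $n\ge2k\log^2d$ samples |
| Coarse-label hard error | $\Omega(1)$ | first-order formula, with sharp thresholds in $k$ and $n$ |
| Labelings that succeed | all $2k$ subclasses | every split as above, down to $4$ labels |
| Success is proved | at one early stopping time | from an explicit time to any polynomial horizon |
| Neurons per label | more than $d^2$ (coarse) or $d$ (fine) | $\log^8d$ for both |
| Bias | hand-designed update rule | never updated |
| Subclasses | $\operatorname{polylog} d\le k\le d^{0.4}$ | $2\le k\le d^{1/2-\Omega(1)}$ |

We keep their architecture and loss, but freeze the bias and use a larger initialization. Section 6 lists the differences in scope.

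## 2 Related Work

### 2.1 Our setting compared to the literature

The data model and the idea that finer labels force rare features to be learned are due to Hong et al. (2024), who build on the multi-view model of Allen-Zhu and Li (2020). We know of no later strengthening of their theorem. Li et al. (2024) prove a different benefit of full subclass supervision, namely adversarial robustness on clustered data.

Reliance on a dominant feature is studied by Nagarajan et al. (2021), Pezeshki et al. (2021) and Puli et al. (2023) in linear or linearized models. LaBonte and Muthukumar (2026) study it for a ReLU network on XOR data. These analyses keep the labels fixed. Feldman (2020) studies how rarely sampled subpopulations affect generalization.

### 2.2 Our analytic tools compared to the literature

We expand weights in features and noise vectors, following the signal–noise decomposition of Cao et al. (2022). Tracking the neurons that respond to a feature at initialization follows Allen-Zhu and Li and Hong et al. Logarithmic growth of margins is familiar from Soudry et al. (2018). The level-by-level argument in Lemma B.2 is inspired by logarithmic backlog bounds for cup games (Dietz and Sleator, 1987; Bender et al., 2019). The proofs use only standard concentration inequalities as outside results.

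### 2.3 Consistency with empirical results

Pirovano et al. (2025) find that fine-grained training helps on small training sets and loses its advantage on large ones. Our theorems show the same disappearance of the advantage. Those authors also find cases in which fine labels hurt, and our model does not account for these.

## 3 Notations and Intuitions

### 3.1 Notations and training schemes

Write $L=\log d$ and $x_+=\max(x,0)$. All asymptotics are as $d\to\infty$. *Overwhelming* probability means $1-d^{-\omega(1)}$.

A superclass $y\in\{+,-\}$ is a set of $k$ subclasses. A *labeling* partitions each superclass into sets $j$, called labels. It is *coarse* if the labels are the two superclasses. It is *refined* if every label contains at most $2k/3$ subclasses.

The network has one output $F_j$ per label. As in Hong et al., superclasses are scored by $\widehat F_y=\max_{j\subseteq y}F_j$. A test sample of superclass $y$ is an error if $\widehat F_y\le\widehat F_{-y}$. We write $\mathrm{err}_{\rm easy}$ and $\mathrm{err}_{\rm hard}$ for the error probabilities on the two kinds of sample.

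### 3.2 Intuition: three ways to learn a rare feature

Under coarse labels, easy samples give each fine-grained feature only a $1/k$ share of the gradient that the common feature receives. Three effects can increase this share.

1. A hard sample teaches the feature of its own subclass directly.
2. A hard sample also weakens the common feature of the opposite superclass. The easy samples of that superclass must restore it, and in doing so they strengthen their own fine-grained features.
3. Two labels within one superclass cannot be separated by their shared common feature. Their loss stays large until fine-grained features are learned.

The first effect gives the factor $e^{-\mu}$, the second gives the sharp transition, and the third explains why four labels suffice.

## 4 Problem Formulation

### 4.1 Data model: hierarchical multi-view with hard training samples

**Definition 4.1 (Features).** The common features $v_+,v_-$ and the fine-grained features $v_c$, one for each subclass $c$, are orthonormal vectors in $\mathbb R^d$.

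**Definition 4.2 (Patches).** A *$v$-patch* is $\alpha v+\zeta$ with $\zeta\sim\mathcal N(0,\sigma_\zeta^2I)$. It is *strong* if $|\alpha-1|\le L^{-4}$, and *weak* if $L^{-4}\le\alpha\le L^{-3/4}$. A *background* patch is $\mathcal N(0,\sigma_\zeta^2I)$, and a *loud* patch is $\mathcal N(0,\sigma_*^2I)$. The *mass* of a set of $v$-patches is $\frac1s\sum\alpha$, where $s$ is a parameter.

**Definition 4.3 (Samples).** A sample of subclass $c\in y$ consists of $P$ patches. It contains strong $v_c$-patches of mass $z_c\in[1-L^{-4},1+L^{-4}]$. In addition:

- An *easy* sample contains strong $v_y$-patches of mass $z_y\in[1-L^{-4},1+L^{-4}]$.
- A *hard* sample contains one loud patch and weak $v_{-y}$-patches of mass $\gamma\in[0,L^{-10}]$.

The remaining patches are background. For each kind of sample, the amplitudes and positions may follow any law that does not depend on $c$. The noise vectors are independent of them and of each other. We write $\bar\gamma=\mathbb E\gamma$.

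**Definition 4.4 (Training set).** The training set has $n$ independent samples. Each has a uniform subclass and, independently, is hard with probability $\rho$. We put $\bar n=n/(2k)$ and $\mu=\rho\bar n$.

The amplitudes and binomial patch counts of Hong et al. satisfy these bounds with overwhelming probability, with $s=s^*\ge L^{15}$. Their notation for $\sigma_*$ is $\sigma_{\zeta^*}$.

### 4.2 The learner and parameter choices

The network is
$$F_j(X)=\sum_{r=1}^m\sum_{p=1}^P\big(\langle w_{j,r},x_p\rangle-\sigma_0\big)_+ .$$
The weights start independently from $\mathcal N(0,\sigma_0^2I)$. They follow gradient descent with step $\eta$ on the average cross-entropy loss. A neuron *fires* on a patch if its pre-activation is positive, and the ReLU derivative is the indicator of firing.

Put $\beta=ms\sigma_0$ and $h=\eta ms^2/n$. The *training time* after $t$ steps is $\tau=ht$. Fix any constants $\varepsilon\in(0,1/30]$ and $C\ge6$, and assume
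$$2\le k\le d^{1/2-3\varepsilon},\quad 0\le\rho\le\tfrac12,\quad \bar n\ge L^2,\quad m\ge L^8,\quad m,n,P\le d^C,$$
$$L^6\le s\le L^C,\quad \bar\gamma\ge L^{-C},\quad \sigma_\zeta\le\frac{1}{L^{10}\sqrt d},\quad \sigma_*\le\frac{s}{L^2\sqrt d},\quad hn\le\beta=d^{-\varepsilon}.$$

## 5 Theoretical Results and Proof Strategy

### 5.1 Main results

**Theorem 5.1 (Coarse-label training).** Fix $\vartheta\in(0,1/2)$ and put $\xi=\vartheta(\bar\gamma+1/k)$. With probability $1-o(1)$, the following hold at every step $t\le d^C$.

(a) If $\tau\ge d$, the training loss is $o(1)$, $\mathrm{err}_{\rm easy}\le d^{-\omega(1)}$, and
$$e^{-\mu}\,\mathbb P[\gamma>\gamma^*+\xi]-\vartheta\ \le\ \mathrm{err}_{\rm hard}\ \le\ e^{-\mu}\,\mathbb P[\gamma>\gamma^*-\xi]+\vartheta,$$
where
$$\gamma^*=\frac1k+R\,(e^\mu-1)\Big(\bar\gamma+\frac1k\Big),\qquad R=\frac{\log\tau}{\log(\bar n\tau)}\in\Big[\frac1{C+1},1\Big].$$

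(b) If $\mu\le1$ and $\tau\ge1/n$, then for an absolute constant $K\ge1$,
$$\mathrm{err}_{\rm hard}\ge e^{-\mu}\,\mathbb P\big[\gamma>K(1/k+\mu\bar\gamma)+\xi\big]-\vartheta .$$

The outputs first reach constant order when $\tau$ is of order $1/n$, so part (b) also covers early stopping.

**Theorem 5.2 (Refined-label training).** Fix any refined labeling. With overwhelming probability, at every step $t\le d^C$ with $\tau\ge1/\bar n$,
$$\mathrm{err}_{\rm easy},\ \mathrm{err}_{\rm hard}\le d^{-\omega(1)}.$$

**Corollary 5.3 (Sharp thresholds).** Use coarse labels and stop at a step $t\le d^C$ with $\tau\ge d$. Suppose that $\gamma/\bar\gamma\to1$ in probability, $k\bar\gamma\to\lambda\in(0,\infty]$, $\mu\to\mu_0<\infty$ and $R\to R_0$.

If $\lambda<1$, then $\mathrm{err}_{\rm hard}\to0$ in probability. If $\lambda>1$, then in probability
$$\mathrm{err}_{\rm hard}\to\begin{cases}e^{-\mu_0},&\mu_0<\mu^*,\\0,&\mu_0>\mu^*,\end{cases}\qquad \mu^*=\log\Big(1+\frac{1-1/\lambda}{R_0(1+1/\lambda)}\Big).$$

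*Proof.* We have $\gamma^*/\bar\gamma\to1/\lambda+R_0(e^{\mu_0}-1)(1+1/\lambda)$. Compare this limit with $1$, and take $\vartheta$ arbitrarily small in Theorem 5.1(a). ∎

Thus coarse labels can fail once $k$ exceeds $1/\bar\gamma$, and they then need $(2\mu^*+o(1))k/\rho$ samples. For $\lambda=\infty$ and $R_0=1$, the error jumps from $1/2$ to $0$ at $\mu=\log2$.

Hong et al. allow a much louder patch at test time. The next result covers their data regime as well.

**Proposition 5.4 (Easy training samples only).** Let $\rho=0$ and $k\ge sL^5$. Replace the conditions on $\beta$ and $\sigma_*$ by $hn\le\beta=d^{-1/2}$ and $\sigma_*\le L^{-9}$. The training set may be fixed or redrawn at every step. Then Theorem 5.2 holds for the labeling by subclasses. For coarse labels, with probability $1-o(1)$, the claims of Theorem 5.1(a) on the loss and on easy samples hold, and
$$\mathrm{err}_{\rm hard}\ge\mathbb P[\gamma>0]-o(1)\qquad\text{whenever }\tau\ge1/n,\ t\le d^C.$$

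In their model the number of weak patches is binomial with mean $s^\dagger\ge1$. The lower bound is then at least $1-e^{-s^\dagger}-o(1)$.

### 5.2 Proof strategy: accounting for residuals

**Reduction to feature responses.** Each output is determined, up to a small error, by a response $a_j$ to the common feature and responses $u_c$ to the fine-grained features. Each $u_c$ is proportional to the residual accumulated on subclass $c$ (Lemma B.1).

**No response becomes large.** Within a superclass, what one label gains on the common feature is charged to the labels it is confused with. Only labels near the largest response are charged appreciably. This gives $a_j=O(L^2)$ for every labeling, even if some neurons stop firing (Lemma B.2).

**Coarse labels.** The residual on easy samples equals the growth of the common response plus the amount that hard samples remove from it. We compute both terms and their division among subclasses (Appendix C).

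**Refined labels.** A label can have small residual without fine-grained features only while it dominates its siblings on the common feature. During that time its common response falls at a constant rate. Hence every subclass accumulates a residual of constant order (Appendix D).

## 6 Discussion

*Q: What is not covered?*

A: We do not analyze the bias rule or the smaller initialization of Hong et al., and we make no claim for $\tau<1/n$. When $\rho>0$, the loud patch must have norm $O(s/L^2)$, which is the polylogarithmic end of their range. Like their theorem, ours evaluates the pretrained outputs without finetuning.

*Q: Does every learner need order $k/\rho$ coarse labels?*

A: We do not claim this. The lower bound concerns gradient descent on this network.

*Q: Should four labels suffice on natural images?*

A: Not necessarily. Our labels are functions of the subclass, and the hierarchy has two levels. In a deeper hierarchy, an intermediate feature could predict the extra bit and become a new shortcut.

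## 7 Conclusion

The advantage of finer labels survives hard training samples and becomes a gap in sample complexity. Coarse training must see hard samples from a definite fraction of the subclasses. With one more bit per label, it is enough to see each subclass polylogarithmically many times.

# Appendix

Throughout, $t\le d^C$ and $\Delta Z=Z^{t+1}-Z^t$. All estimates are uniform in $t$.

## A Setup and Initialization Geometry

Put $W_{j,r}=ms\,w_{j,r}$. Then $W^0_{j,r}\sim\mathcal N(0,\beta^2I)$ and
$$F_j(X)=\frac1{ms}\sum_{r,p}(\langle W_{j,r},x_p\rangle-\beta)_+ .$$
Let $p_j(X)$ be the softmax probabilities and $j(i)$ the label of sample $i$. Define
$$e_{ij}=\mathbf 1\{j=j(i)\}-p_j(X_i),\qquad g_i=e_{i,j(i)},\qquad G_i^t=h\sum_{t'<t}g_i^{t'},\qquad G_c=\sum_{i\text{ in subclass }c}G_i .$$
Note that $|e_{ij}|\le g_i\le1$. A step adds $(h/s)e_{ij}x$ to $W_{j,r}$ for each patch $x$ of each $X_i$ on which the neuron fires. Therefore
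$$W_{j,r}=W^0_{j,r}+\sum_x\omega_x\,x=W^0_{j,r}+\sum_v\theta_{j,r,v}\,v+\sum_x\omega_x\zeta_x. \tag{1}$$
Here $x$ ranges over training patches, $\zeta_x$ is the noise in $x$, and $\omega_x$ is its accumulated coefficient for this neuron. Also $\theta_{j,r,v}=\sum\alpha_x\omega_x$, summed over $v$-patches.

For $x$ in $X_i$ we have $|\omega_x|\le G_i/s$. Moreover $\omega_x\ge0$ if $j(i)=j$, and $\omega_x\le0$ otherwise. One step changes each $\theta$ and each $G_c$ by at most $2\beta$.

For $c\in j\subseteq y$, define the responses
$$a_j=\frac1m\sum_r(\theta_{j,r,v_y})_+,\qquad u_c=\frac1m\sum_r(\theta_{j,r,v_c})_+ .$$

Put $\delta=L^{-3}$ and $\kappa=\mathbb P[\mathcal N(0,1)>1]\approx0.16$. A neuron is a *detector* of $v$ if $\langle W^0,v\rangle\ge(1+\delta)\beta$. It is a *candidate* for $v$ if $\langle W^0,v\rangle>(1-\delta)\beta$.

**Lemma A.1.** With overwhelming probability, the following hold for all neurons, features, labels and training noise vectors.

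1. $|\langle W^0,v\rangle|\le\beta L^{2/3}$ and $\|W^0\|\le2\beta\sqrt d$.
2. Noise that is not loud satisfies $\|\zeta\|^2\le2L^{-20}$ and $|\langle W^0,\zeta\rangle|\le\beta L^{-9}$. Loud noise satisfies $\|\zeta\|^2\le2s^2L^{-4}$ and $|\langle W^0,\zeta\rangle|\le\beta s$.
3. $|\langle\zeta,v\rangle|\le s^2d^{-1/2}$, and $|\langle\zeta,\zeta'\rangle|\le s^2d^{-1/2}$ for distinct patches.
4. Among the neurons of a label, the fractions of detectors and of candidates for $v$ are both $\kappa+O(\delta)$.
5. Each subclass has at most $2\bar n$ samples, of which $(1+o(1))(1-\rho)\bar n$ are easy.

Given these, the noise of a test sample satisfies items 2 and 3 with overwhelming probability. We then call the test sample *regular*.

*Proof.* The norm bounds fail with probability $e^{-\Omega(d)}$. Given one factor, each inner product is Gaussian, and its stated bound is $\Omega(L^{2/3})$ standard deviations. Item 4 follows from Hoeffding's inequality, since $m\delta^2\ge L^2$. Item 5 follows from Chernoff's inequality with relative deviation $L^{-1/4}$. There are polynomially many events. ∎

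We condition on this event from now on.

## B Poly-time Properties for Every Labeling

**Lemma B.1 (Reduction).** Suppose all $G_c$ and $a_j$ are at most $2L^3$ up to step $t$. Then the following hold up to step $t$.

(a) No neuron fires on a background patch.

(b) For $j\subseteq y$, we have $\theta_{j,r,v}\le0$ unless $v=v_y$ or $v=v_c$ with $c\in j$.

(c) A neuron that is not a candidate for $v$ has $\theta_{j,r,v}=0$. A detector with $\theta_{j,r,v}\ge0$ fires on every strong $v$-patch of a training sample with label $j$. Also $u_c=(\kappa+O(\delta))G_c$.

(d) A neuron with $\theta_{j,r,v}\ge\delta$ fires on every training $v$-patch.

(e) On a regular test sample of subclass $c\in y$,
$$F_j=z_cu_c\mathbf 1\{c\in j\}+O(\beta L)+\begin{cases}z_ya_j\mathbf 1\{j\subseteq y\}&\text{(easy)},\\ \gamma a_j\mathbf 1\{j\subseteq-y\}&\text{(hard)}.\end{cases}\tag{2}$$
On a training sample of subclass $c\in y$,
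$$F_j=u_c\mathbf 1\{c\in j\}+a_j\mathbf 1\{j\subseteq y\text{ and the sample is easy}\}+O(1/L).\tag{3}$$

*Proof.* We use induction on the step. Each sample has at most $3s$ patches that are not background. By (a) at earlier steps,
$$\sum_x|\omega_x|\le3\sum_iG_i\le12kL^3 .$$
Write a patch as $x=\alpha v+\zeta$, with $\alpha=0$ for pure noise, and set $\omega_x=0$ for a test patch. By (1), its pre-activation is
$$\alpha\big(\langle W^0,v\rangle+\theta_{j,r,v}\big)+\langle W^0,\zeta\rangle-\beta+\omega_x\|\zeta\|^2+\chi. \tag{4}$$
The cross terms $\chi$ satisfy
$$|\chi|\le5s^2d^{-1/2}\sum_{x'}|\omega_{x'}|\le60s^2L^3d^{-3\varepsilon}\le\beta L^{-5}. \tag{5}$$

(a) A background patch has $\alpha=\omega_x=0$, so (4) is negative.

(b) For $c\notin j$, every $v_c$-patch has $e_{ij}\le0$. The only $v_{-y}$-patches with $e_{ij}>0$ are weak. Inductively they have $\omega_x=0$, and $\theta_{j,r,v_{-y}}\le0$. So (4) is at most $\beta(L^{-1/12}+o(1)-1)<0$ on them.

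(c) For a non-candidate, inductively $\theta=\omega_x=0$, and (4) is at most $\beta(-\delta+O(L^{-4}))<0$. In the detector case $\omega_x\ge0$, so (4) is at least $\beta(\delta-O(L^{-4}))>0$.

For $c\in j$, the coefficient $\theta_{j,r,v_c}$ is nondecreasing and at most $(1+L^{-4})G_c$. For detectors it is at least $(1-L^{-4})G_c$. Lemma A.1(4) gives the formula for $u_c$.

(d) Here (4) is at least $L^{-7}-O(\beta L)-4L^{-17}/s>0$.

(e) On a feature patch, (4) equals $\alpha\theta_{j,r,v}+O(\beta L)+\omega_x\|\zeta\|^2$. On a loud patch it equals $O(\beta s)+\omega_x\|\zeta\|^2$. Take positive parts, sum, and use (a) and (b). This gives (2).

On a training sample, the terms $\omega_x\|\zeta\|^2$ change $F_j$ by $O(L^{-17}/s)$ through the feature patches and by at most $4/L$ through the loud patch. Replacing $z_c,z_y$ by $1$ and $\gamma$ by $0$ costs a further $O(1/L)$. This gives (3). ∎

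Fix a superclass $y$. For every label $j$, including the labels of $-y$, define an inflow and an outflow:
$$I_j=h\sum_{i:\,j(i)=j}z_y(X_i)\,g_i,\qquad O_j=h\sum_{i:\,j(i)\ne j}z_y(X_i)\,p_j(X_i).$$
Both sums run only over easy samples of superclass $y$. Since $g_i=\sum_{j\ne j(i)}p_j(X_i)$,
$$\sum_{j\subseteq y}I_j=\sum_{\text{all }j}O_j\le2\beta. \tag{6}$$
For $j\subseteq y$, weak $v_y$-patches have $e_{ij}\le0$. Under the hypothesis of Lemma B.1, part (d) therefore gives
$$\Delta\theta_{j,r,v_y}\le I_j\ \text{ always},\qquad \Delta\theta_{j,r,v_y}\le I_j-O_j\ \text{ if }\theta_{j,r,v_y}\ge\delta. \tag{7}$$

**Lemma B.2 (Bounded responses).** For all $t\le d^C$, every $a_j$, $G_c$ and $u_c$ is $O(L^2)$. In particular, Lemma B.1 applies throughout.

*Proof.* It suffices to prove the bounds up to and including the first step at which some $a_j$ or $G_c$ exceeds $L^3$. Lemma B.1 applies on that interval, and the bounds then show that no such step exists.

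*A potential.* Fix $y$, abbreviate $\theta_{j,r}=\theta_{j,r,v_y}$, and let $M=\max_{j\subseteq y}a_j$. For $j\subseteq y$ and $b>0$, put
$$x_j(b)=\min\Big\{x\in\mathbb R:\frac1m\sum_r(\theta_{j,r}-x)_+\le b\Big\}=\max_{\emptyset\ne\mathcal R\subseteq[m]}\frac{\sum_{r\in\mathcal R}\theta_{j,r}-mb}{|\mathcal R|}.$$
This function is convex in $b$ and is at most $ma_j$. It is at most $0$ if $a_j\le b$, and at least $a_j-b$ if $a_j\ge b$. Let
$$\Phi_b=\sum_{j\subseteq y}x_j(b)_+ .$$

*One step.* By (7), $\Delta x_j(b)\le I_j$. Hence $\Delta\Phi_b\le2\beta\le1$.

Call $j$ *high* if $j\subseteq y$ and $a_j\ge b+1$. For such $j$, put $x'=x_j(b)+I_j-O_j$, which is at least $1-2\beta$. Neurons with $\theta_{j,r}<\delta$ remain below $x'$ after the step. All other neurons increase by at most $I_j-O_j$. So the new value of $x_j(b)$ is at most $x'$. With (6), this gives
$$\Delta\Phi_b\le\sum_{j\text{ not high}}O_j .$$
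Let $\Lambda=(C+2)L$ and suppose $M>b+\Lambda$. By (3), every probability $p_j(X_i)$ occurring in this sum is at most $e^{2-\Lambda}$. Hence $\Delta\Phi_b\le4k\beta e^{2-\Lambda}\le d^{-C}$.

*Climbing the levels.* Put $b_\ell=(3\ell+1)\Lambda$ and $\ell_*=\lceil\log_4(2km\Lambda)\rceil=O(L)$. Suppose that $M>b_{\ell_*}+\Lambda$ at some step. For $0\le\ell\le\ell_*$, let $t_\ell$ be the last earlier step with $M\le b_\ell+\Lambda$. These steps exist because $M^0=0$, and they are nondecreasing in $\ell$. Let $V_\ell$ be the value of $\Phi_{b_\ell}$ at step $t_\ell$.

The one-step bounds give $\Phi_{b_\ell}\le V_\ell+2$ at step $t_{\ell+1}$. At that step we also have $x_j(b_{\ell+1}+\Lambda)\le0$. Since $b_{\ell+1}=\frac14b_\ell+\frac34(b_{\ell+1}+\Lambda)$, convexity yields $x_j(b_{\ell+1})\le x_j(b_\ell)/4$. Thus
$$V_{\ell+1}\le(V_\ell+2)/4 .$$
As $V_0\le2km\Lambda$, we get $V_{\ell_*}\le2$. But $M\ge b_{\ell_*}+\Lambda-1$ at step $t_{\ell_*}$, so $V_{\ell_*}\ge\Lambda-1$. This contradiction proves that all $a_j\le B:=b_{\ell_*}+\Lambda=O(L^2)$.

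*Fine-grained responses.* Once $G_c\ge2(B+\Lambda)/\kappa$, we have $u_c\ge B+\Lambda$ from then on. By (3), samples of subclass $c$ then have $g_i\le2ke^{1-\Lambda}\le d^{-C}$. So $G_c$ grows by at most $1$ afterwards. ∎

## C Coarse-grained Learning

In this section the labels are $j=y\in\{+,-\}$. Let $N_c$ be the number of hard training samples in subclass $c$, and call $c$ *covered* if $N_c\ge1$. For covered $c$, let $\gamma_c$ be the average weak mass of these samples. Define
$$E_c=\kappa\!\!\sum_{\text{easy }i\text{ in }c}\!\!G_i,\qquad H_c=\kappa\!\!\sum_{\text{hard }i\text{ in }c}\!\!G_i,\qquad E_y=\sum_{c\in y}E_c,$$
$$\Gamma_y=\kappa\!\!\sum_{\text{hard }i\text{ in }-y}\!\!\gamma_iG_i,\qquad S_y=\sum_{\text{covered }c\in-y}\gamma_c\le kL^{-10}.$$
Fix a detector $r$ of $v_y$ in output $y$, and put $A_y=\kappa\theta_{y,r,v_y}$.

Let $\psi(x)=1/(1+e^x)$. The function $\log\psi$ is $1$-Lipschitz, and $e^{-x}/2\le\psi(x)\le e^{-x}$ for $x\ge0$.

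### C.1 Lemmas

**Lemma C.1 (Balance equation).** We have $A_y\ge0$, $a_y=A_y+O(1/L)$, and
$$\Delta A_y=(1+O(L^{-4}))\Delta E_y-\Delta\Gamma'_y. \tag{8}$$
Here $\Gamma'_y$ starts at $0$ and satisfies $0\le\Delta\Gamma'_y\le\Delta\Gamma_y$, with $\Delta\Gamma'_y=\Delta\Gamma_y$ when $A_y\ge\delta$. For a training sample of subclass $c\in y$,
$$g_i=(1+o(1))\cdot\begin{cases}\psi(A_y+E_c+H_c)&\text{(easy)},\\ \psi(E_c+H_c)&\text{(hard)}.\end{cases}\tag{9}$$

*Proof.* Abbreviate $\theta_r=\theta_{y,r,v_y}$. Only weak patches decrease $\theta_r$, and by (4) the neuron does not fire on them when $\theta_r<2\beta$. Thus $\theta_r\ge0$ always. By Lemma B.1(c), the detector fires on all strong $v_y$-patches. This gives (8), where $\Gamma'_y$ counts the weak patches on which it fires. The equality case is Lemma B.1(d).

Every other neuron $r'$ satisfies $\theta_{r'}\le\theta_r+2\delta$, by induction. Indeed, if $\theta_{r'}<\delta$, it is below $2\delta$ after the step. Otherwise $r'$ fires on all $v_y$-patches, so $\Delta\theta_{r'}\le\Delta\theta_r$.

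By symmetry, any two detectors differ by at most $2\delta$. Non-candidates have coefficient $0$. Hence $a_y=(\kappa+O(\delta))\theta_r+O(\delta)$, and Lemma B.2 gives $a_y=A_y+O(1/L)$. Similarly $u_c=(1+O(\delta))(E_c+H_c)=E_c+H_c+O(1/L)$. Now (9) follows from (3). ∎

**Lemma C.2 (A recursion).** Let $Y_t,B,D\ge0$ and $x_t\in[0,1]$.

(i) If $Y_{t+1}\ge(1-x_t)Y_t+B$ and $tx_t\le D$ for all $t\ge0$, then $Y_t\ge Bt/(1+D)$.

(ii) If $Y_{t+1}\le(1-x_t)Y_t+B$ and $tx_t\ge D$ for all $t\ge t_0\ge1$, then $Y_t\le Bt/(1+D)+Y_{t_0}e^{-D/2}$ for $t\ge2t_0$.

*Proof.* Part (i) follows by induction, since $(1-x_t)t+1+D\ge t+1$. For (ii), put $Z_t=Y_t-Bt/(1+D)$. Then $Z_{t+1}\le(1-D/t)Z_t$ with $D/t\le1$. Now use $\sum_{t_0\le t<2t_0}1/t\ge1/2$. ∎

### C.2 Proof of Theorem 5.1

**Step 1: the training set.** Each subclass is uncovered with probability $(1-\mu/n)^n=e^{-\mu}+o(1)$, and these events are pairwise negatively correlated. If $k\ge L^7$, Chebyshev's inequality shows that each superclass has $k(e^{-\mu}+o(1))$ uncovered subclasses with probability $1-o(1)$.

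Given the counts $N_c$, the $\gamma_c$ are independent, have mean $\bar\gamma$, and lie in $[0,L^{-10}]$. So the conditional variance of $S_y$ is at most $k\bar\gamma L^{-10}$. For $k\ge L^7$, with probability $1-o(1)$,
$$S_\pm=k(1-e^{-\mu})\bar\gamma+o(1+k\bar\gamma). \tag{10}$$
For bounded $\mu$ we also have $\max_cN_c\le L$, except with probability at most $2k(e\mu/L)^L=o(1)$. We assume these events whenever they apply.

**Step 2: loss, easy samples and covered subclasses.** For covered $c$, (9) gives $\Delta H_c=\Theta(hN_ce^{-E_c-H_c})$. Hence $e^{E_c+H_c}\ge1+\Omega(N_c\tau)$, and so $t\Delta H_c=O(1)$. By (9), the hard samples in one subclass have equal residuals up to a factor $1+o(1)$. Thus
$$\Delta\Gamma_y=(1+o(1))\sum_{\text{covered }c\in-y}\gamma_c\,\Delta H_c,\qquad t\,\Delta\Gamma_y=O(S_y). \tag{11}$$

For any $c\in y$, the sequence $Y=e^{A_y+E_c+H_c}$ satisfies $Y_{t+1}\ge(1-\Delta\Gamma_y)Y_t+\Omega(h)$, by (8) and (9). Lemma C.2(i) gives $Y=\Omega(\tau/k)$.

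Consequently, for $\tau\ge d$ we have $a_y+u_c=\Omega(L)$ for all $c\in y$, and $u_c=\Omega(L)$ for covered $c$. By (3), the training loss is $o(1)$. By (2) and $\gamma a_{-y}=O(L^{-8})$, every regular easy sample is classified correctly, and so is every regular hard sample from a covered subclass.

**Step 3: two boundary cases.** Suppose $k<L^7$. During the first $\lceil1/(hn)\rceil$ steps we have $\sum_iG_i\le2$, so all $g_i=\Omega(1)$. From then on $u_c=\Omega(1/k)$, which exceeds $\gamma a_{-y}+O(\beta L)=O(L^{-8})$. Every regular hard sample is therefore correct, which proves the upper bound in (a). Both lower bounds are trivial because $\gamma<1/k$.

Suppose $k\ge L^7$ and $\mu>\log(2/\vartheta)$. The lower bound in (a) is negative. The upper bound follows from Steps 1 and 2, and (b) does not apply.

From now on, $k\ge L^7$ and $\mu\le\log(2/\vartheta)$. In particular,
$$n/(1+S_\pm)\ge L^9. \tag{12}$$

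**Step 4: uncovered subclasses have equal responses.** Fix $y$, and define
$$q^t=\kappa h(1-\rho)\bar n\,\psi(A_y^t),\qquad Q^t=\sum_{t'<t}q^{t'} .$$
By (9), $E_c\le(1+o(1))Q$ for all $c\in y$. As long as $Q\le1$, uncovered subclasses have $\Delta E_c=\Theta(q)$, so $E_y=\Theta(kQ)$. On the other hand, (8) and Lemma B.2 give
$$E_y\le2(A_y+\Gamma_y)=O(L^2+kL^{-8}).$$
Since $q\le\beta$, it follows that $Q=O(L^{-5})$ throughout. Therefore $E_c=o(1)$, and
$$\Delta E_c=(1+o(1))\,q\,\frac{\psi(A_y+H_c)}{\psi(A_y)},\qquad \Delta E_y=\Theta(kq)=\Theta(hne^{-A_y}). \tag{13}$$
The ratio in (13) lies between $e^{-H_c}$ and $\min(1,2e^{-H_c})$. In particular, $u_c=(1+o(1))Q$ for uncovered $c\in y$.

For covered $c$ in either superclass we now have $\Delta H_c=\Theta(hN_ce^{-H_c})$. Since $\Delta H_c\le\beta$, this gives
$$e^{H_c}=1+\Theta(N_c\tau),\qquad 1\le N_c\le L. \tag{14}$$
By (11), $t\Delta\Gamma_y=\Theta(S_y)$ when $\tau\ge1$, and $\Delta\Gamma_y=O(hLS_y)$ always.

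**Step 5: the common response.** Put $Y=e^{A_y}$. Both terms on the right of (8) are $O(\beta)$. Together with (13), this gives
$$(1-\Delta\Gamma'_y)Y_t+\Omega(hn)\le Y_{t+1}\le(1-\tfrac12\Delta\Gamma'_y)Y_t+O(hn). \tag{15}$$
Lemma C.2(i) and direct summation yield
$$\Omega\Big(\frac{n\tau}{1+S_y}\Big)\le e^{A_y}\le1+O(n\tau). \tag{16}$$
By (12), $A_y\ge\delta$ for $\tau\ge1$. Hence $\Delta\Gamma'_y=\Delta\Gamma_y$ for $\tau\ge1$. Lemma C.2(ii) with $t_0=\lceil1/h\rceil$ then gives
$$A_y=\log\frac{n\tau}{1+S_y}+O(1)\qquad(\tau\ge3). \tag{17}$$
By (11) and (14), we also have $\Gamma_y-\Gamma_y'=O(S_y\log L)$ at all times.

**Step 6: the fine-grained response.** Summing (8) gives $E_y=(1+O(L^{-4}))(A_y+\Gamma'_y)$. Substituting (11), (14), (16) and (17), we obtain
$$E_y=o\big((1+S_y)L\big)+\begin{cases}\log n,&L^{-2}\le\tau\le2L,\\ \log n+(1+S_y)\log\tau,&\tau\ge d.\end{cases}$$
We convert this into a formula for $Q$ using (13) and (14) in three periods.

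- For $\tau<L^{-2}$, all $H_c=o(1)$. So $\Delta E_y=(1+o(1))kq$.
- For $L^{-2}\le\tau<L$, we have $\Delta E_y=\Theta(kq)$, and $E_y$ grows by only $o((1+S_y)L)$.
- For $\tau\ge L$, covered subclasses have $e^{-H_c}=O(1/L)$. So $\Delta E_y=(e^{-\mu}+o(1))kq$.

Adding the three periods and then using (10), we get for $\tau\ge d$
$$\begin{aligned}kQ&=\log n+e^\mu(1+S_y)\log\tau+o\big((1+S_y)L\big)\\&=\log(n\tau)+(e^\mu-1)(1+k\bar\gamma)\log\tau+o\big((1+k\bar\gamma)L\big).\end{aligned} \tag{18}$$

**Step 7: proof of (a).** By (17) and (12),
$$a_{-y}=\log(n\tau)-\log(1+S_{-y})+O(1)=\Theta(L).$$
Divide (18) by $a_{-y}$. The first term becomes $1+o(1+k\bar\gamma)$. For the second term there are two cases.

- If $1+S_{-y}\ge k\bar\gamma/L$, then $\log(1+S_{-y})=\log k+O(\log L)$, because $\bar\gamma\ge L^{-C}$. Hence $\log\tau/a_{-y}=R+o(1)$.
- Otherwise $k\bar\gamma>L$, and (10) forces $\mu=o(1)$. Replacing the bounded factor $\log\tau/a_{-y}$ by $R$ then costs only $o(1+k\bar\gamma)$.

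In both cases $Q/a_{-y}=\gamma^*+o(\bar\gamma+1/k)$. Since $\beta L=o(\bar\gamma)$, (2) shows that a regular hard sample from an uncovered subclass of $y$ has margin
$$F_y-F_{-y}=a_{-y}\big(\gamma^*-\gamma+o(\bar\gamma+1/k)\big).$$
It is misclassified if $\gamma>\gamma^*+\xi$, and classified correctly if $\gamma\le\gamma^*-\xi$. The uncovered subclasses make up a fraction $e^{-\mu}+o(1)$ of all subclasses, and $\gamma$ is independent of the subclass. Together with Step 2, this proves (a).

**Step 8: proof of (b).** For $\mu\le1$, the constants in (13)–(16) are absolute. While $e^{A_y}\le3$, (15) shows that it increases by $\Omega(hn)$ per step, because $\Delta\Gamma_y=O(hLS_y)=o(hn)$. Every step changes it by a factor $1+o(1)$. Hence
$$e^{A_y}\ge\min\{2,1+\Omega(n\tau)\}.$$
So $A_\pm=\Omega(1)$ and $a_\pm=(1+o(1))A_\pm$ for $\tau\ge1/n$.

Applying (16) to both superclasses gives
$$A_y\le A_{-y}+\log(1+S_{-y})+O(1)=O\big((1+S_{-y})A_{-y}\big).$$
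By (12), (14) and (16), every $H_c\le A_{-y}+O(1)$. Thus $\Gamma_y=O(S_yA_{-y})$. For uncovered $c\in y$ we conclude that
$$\frac{u_c}{a_{-y}}=O\Big(\frac{A_y+\Gamma_y}{kA_{-y}}\Big)=O\Big(\frac{1+S_++S_-}{k}\Big). \tag{19}$$
By (10), this is $O(1/k+\mu\bar\gamma)+o(\bar\gamma+1/k)$. Part (b) now follows from (2), as in Step 7. ∎

## D Fine-grained Learning

*Proof of Theorem 5.2.* Let $t_1=\lceil1/(h\bar n)\rceil$, so that $1\le h\bar nt_1\le2$. We may assume $t_1\le d^C$. Up to step $t_1$, every subclass has $G_c\le4$ and hence $u_c\le1$.

Fix a label $j\subseteq y$. Put $\tilde a_{j'}=a_{j'}\mathbf 1\{j'\subseteq y\}$ and
$$\pi=e^{\tilde a_j}\Big/\sum_{j'}e^{\tilde a_{j'}} .$$
By (3), up to step $t_1$ each output $F_{j'}$ on an easy training sample of superclass $y$ is within $2$ of $\tilde a_{j'}$. On such samples, therefore, $p_j=\Theta(\pi)$ and $1-p_j=\Theta(1-\pi)$.

At least $k/3$ subclasses of $y$ lie outside $j$, and each has at least $\bar n/3$ easy samples. So for an absolute constant $K_1$,
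$$I_j\le K_1hn(1-\pi),\qquad O_j\ge hn\pi/K_1 .$$

Let $D=\max\{\delta,\max_r\theta_{j,r,v_y}\}$. By (7), $\Delta D\le I_j$ always.

Suppose $\pi>1/2$. There are at least four labels, so $e^{a_j}>3$ and $D>1$. Neurons below $\delta$ cannot reach the maximum in one step. Hence (7) gives $\Delta D\le I_j-O_j$.

Since $\mathbf 1\{\pi>1/2\}\ge1-2(1-\pi)$, at every step before $t_1$ we have
$$\frac{\Delta D}{hn}\le K_1(1-\pi)-\frac{\mathbf 1\{\pi>1/2\}}{2K_1}\le\Big(K_1+\frac1{K_1}\Big)(1-\pi)-\frac1{2K_1}.$$
Sum over $t<t_1$ and use $D^{t_1}\ge\delta=D^0$. This gives $\sum_{t<t_1}(1-\pi^t)=\Omega(t_1)$. For every $c\in j$, it follows that
$$G_c^{t_1}=\Omega\Big(h\bar n\sum_{t<t_1}(1-\pi^t)\Big)=\Omega(1).$$

The label $j$ was arbitrary and $G_c$ is nondecreasing. By Lemma B.1(c), $u_c=\Omega(1)$ for every subclass and every $t\ge t_1$. On a regular test sample of superclass $y$, (2) and Lemma B.2 now give
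$$\widehat F_y=\Omega(1),\qquad \widehat F_{-y}\le L^{-10}\cdot O(L^2)+O(\beta L)=o(1).$$
Every regular test sample is thus classified correctly. ∎

## E Easy Training Samples and Louder Test Noise

*Proof of Proposition 5.4.* We must re-establish the bound $|\chi|\le\beta L^{-5}$ in (5) and control the loud test patch. The other uses of $\beta$ require only that it is polynomially small and that $hn\le\beta$.

*Cross terms.* Within the induction of Lemma B.1, we claim that $\sum_x|\omega_x|=O(L^3)$ for every neuron.

The positive coefficients sum to at most $3\sum_{c\in j}G_c$. For subclass labels this is at most $6L^3$. For coarse labels there are no weak training patches, so every detector of $v_y$ has $\theta_{y,r,v_y}\ge\frac12\sum_{c\in y}G_c$. The sum is then $O(a_y)=O(L^3)$.

By (4) at earlier steps, a neuron fires on a $v$-patch with $e_{ij}<0$ only if $\theta_{j,r,v}>-\beta L^{2/3}$. Hence $\theta_{j,r,v}\ge-\beta L$, and
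$$\sum_x\alpha_x\omega_x=\sum_v\theta_{j,r,v}\ge-(2k+2)\beta L\ge-1 .$$
All feature patches in the training set are strong. So the negative coefficients also have total size $O(L^3)$, which proves the claim.

With overwhelming probability, the inner products in Lemma A.1(3) that involve no loud noise are at most $L^{-9}d^{-1/2}$. Thus $|\chi|=O(\beta L^{-6})$ on every patch that is not loud, as required.

*The loud test patch.* By (1), $\|W_{j,r}\|=O(L^3)$. The loud test patch $\zeta$ is independent of the weights. With overwhelming probability,
$$|\langle W_{j,r},\zeta\rangle|\le\sigma_*L\|W_{j,r}\|=O(L^{-5})$$
for all neurons and steps. So (2) holds with error $O(L^{-5}/s)$.

*Conclusion.* Appendix D and Step 2 of Appendix C.2 tolerate this error. For coarse labels, every subclass is uncovered and $S_\pm=0$. Step 8 and (19) give $a_{-y}=\Omega(1)$ and
$$u_c/a_{-y}=O(1/k)=O(L^{-5}/s)\qquad(\tau\ge1/n).$$
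A hard sample with $\gamma>0$ has $\gamma\ge L^{-4}/s$. By (2), it is misclassified with overwhelming probability.

If the training set is redrawn at every step, let $i$ range over all samples drawn, and set $e_{ij}=0$ outside the step that uses sample $i$. There are polynomially many samples, so Lemma A.1 holds, with item 5 applying to each batch. For $\rho=0$, the arguments above use only these counts and the totals $G_c$, and so they apply unchanged. ∎
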